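# Multi-step inertial algorithms without relaxation for equilibrium, fixed point and general systems of variational inequalities: an ergodic criterion and sharp parameter bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, He and Wang proposed a multi-step inertial viscosity algorithm with a conjugate gradient direction, in which a quasinonexpansive mapping $T$ is applied without relaxation. We show that demiclosedness of $I-T$, assumed in their strong convergence theorem, is not sufficient. For slowly varying viscosity weights $\gamma_n$ we then prove two convergence theorems for the same algorithm.

The first holds when $T$ is *mean demiclosed*, as nonexpansive, nonspreading and generalized hybrid mappings with fixed points are. It needs no boundedness hypothesis and no variation condition on the resolvent parameters. For nonnegative conjugate gradient parameters it replaces $\beta_n=o(\gamma_n)$ by the sharp bound $\limsup\beta_n/\gamma_n<\frac89(1-\delta)$, where $\delta$ is the contraction constant. For continuous $T$ in finite dimension, mean demiclosedness is equivalent to Baillon's ergodic property, and also to convergence that is stable under approximation of $T$.

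The second covers every quasinonexpansive $T$ with $I-T$ demiclosed at zero. Let finitely many inertial parameters and $\beta_n$ be fixed multiples of a slowly varying sequence $\varepsilon_n=o(\sqrt{\gamma_n})$, and let $\varepsilon_n/\gamma_n$ have a limit. Then convergence on this whole class holds if and only if the limit is infinite and an explicit cosine polynomial is negative on $(0,\pi]$.

**Keywords** Multi-step inertial effect · Equilibrium problem · Quasinonexpansive mapping · Variational inequality · Nonlinear ergodic theorem

**Mathematics Subject Classification** 47H09 · 47H25 · 47J25 · 49J40

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $f:C\times C\to\mathbb R$, the Equilibrium Problem is to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

We write $EP(f)$ for its solution set. The Fixed Point Problem for $T:H\to H$ asks for a point of $F(T)=\{x:Tx=x\}$.

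For $A,B:C\to H$ and $\mu,\nu>0$, the General System of Variational Inequalities asks for $(x^*,y^*)\in C\times C$ with

$$\langle\mu Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad\langle\nu Bx^*+y^*-x^*,x-y^*\rangle\ge0,\quad\forall x\in C. \tag{1.2}$$

Ceng et al. [4] observed that (1.2) holds exactly when $y^*=P_C(I-\nu B)x^*$ and $x^*$ is a fixed point of

$$G=P_C(I-\mu A)P_C(I-\nu B).$$

A basic strongly convergent method for such problems is the iteration of Halpern [10] and Moudafi [16],

$$x_{n+1}=\gamma_n\varphi(x_n)+(1-\gamma_n)Tx_n, \tag{1.3}$$

where $\varphi$ is a contraction with constant $\delta$. Its convergence for nonexpansive $T$ and slowly varying weights is classical [22,24].

Beyond nonexpansive mappings, it is usual to modify $T$ or to assume a strict descent property. Maingé [15] replaced a quasinonexpansive $T$ by a relaxation $(1-\omega)I+\omega T$. Wongchan and Saejung [23] and Aoyama and Kohsaka [1] treated strongly quasinonexpansive mappings and sequences. For nonspreading $T$, Kurokawa and Takahashi [13] replaced $Tx_n$ by a Cesàro mean of powers of $T$ and left the case of Halpern's own iteration open. Recently, Sulaver [19] combined (1.1) and (1.2) with countably many fixed point problems under no variation conditions on the parameters. There the mappings are nonexpansive and enter through relaxed $W$-mappings.

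Two devices have been proposed to speed up these methods. Sakurai and Iiduka [17] added a conjugate gradient direction to Halpern's iteration, with a parameter much smaller than $\gamma_n$. Multi-step inertial terms were studied in [5,9], and two-step inertia with a nonpositive coefficient in [11].

Li, He and Wang [14] used both devices, with no relaxation of $T$:

$$\begin{cases}w_n=x_n+\sum_{i=0}^{n-1}\alpha_{i,n}(x_{n-i}-x_{n-i-1}),\\ z_n=GT^f_{r_n}w_n,\\ d_{n+1}=\frac1\lambda(Tz_n-z_n)+\beta_nd_n,\\ x_{n+1}=\gamma_n\varphi(x_n)+(1-\gamma_n)(z_n+\lambda d_{n+1}).\end{cases} \tag{1.4}$$

Here $T_r^f$ is the resolvent of $f$. Their Theorem 3.2 asserts strong convergence for every quasinonexpansive $T$ with $I-T$ demiclosed at zero, under the following conditions:

- (C1) $\sum_n\max_i|\alpha_{i,n}|\sum_i\|x_{n-i}-x_{n-i-1}\|<\infty$;
- (C2) $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\sum|\gamma_n-\gamma_{n-1}|<\infty$;
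- (C3) $\beta_n>0$ and $\beta_n+\beta_{n-1}=o(\gamma_n)$;
- (C4) $\inf r_n>0$ and $\sum|r_n-r_{n-1}|<\infty$;
- (C5) $\{Tz_n-z_n\}$ is bounded.

This assertion is false (Remark 4.3 and Example 5.1). We therefore ask for which mappings, and for which parameters, (1.4) does converge. Under the assumptions of [14] on $f,A,B,\mu,\nu$, with a common solution, slowly varying weights and $\inf r_n>0$, we obtain three answers.

1. The algorithm converges strongly if $T$ is mean demiclosed (Theorem 3.4). Condition (C5) and the variation condition in (C4) are removed. The parameters $\alpha_{i,n}$ and $\beta_n$ may have the same order as $\gamma_n$, subject to bounds that are sharp (Proposition 3.7). In particular, (1.3) converges for nonspreading mappings.

2. Suppose that $H$ is separable and that $T$ is weakly sequentially continuous and uniformly continuous on bounded sets. Then mean demiclosedness is also necessary for this convergence to be stable under approximation of $T$. It is equivalent to the conclusion of Baillon's ergodic theorem [2] for $T$ (Theorem 3.6).

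3. Convergence on the whole class considered in [14] is restored by suitable parameters that vanish more slowly than $\gamma_n$. Within the family of parameters in Definition 3.1, and when their ratio to $\gamma_n$ has a limit, we find exactly which ones do so (Theorems 4.1 and 4.2).

Several tools are borrowed. Shift-invariant averaging was used for Halpern's iteration by Shioji and Takahashi [18]. The computation in Proposition 2.6(a) is the usual one from nonlinear ergodic theory, as in [12]. Turning a frequency inequality into a telescoping quadratic inequality is a classical idea in stability theory [8]. Plane rotations were used to test inertial parameters in [7].

Sect. 2 collects definitions and lemmas. The two convergence theorems and their converses are proved in Sects. 3 and 4. Sect. 5 gives explicit examples, and Sect. 6 concludes.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For $x,y\in H$ and a nonempty closed convex set $D$,

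$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle, \tag{2.1}$$

$$\langle x-P_Dx,q-P_Dx\rangle\le0,\quad\forall q\in D. \tag{2.2}$$

The bifunction $f$ always satisfies, for $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The operator $A$ is $\eta_1$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\eta_1\|Ax-Ay\|^2$ on $C$. Likewise $B$ is $\eta_2$-inverse strongly monotone. We take $\mu\in(0,2\eta_1)$ and $\nu\in(0,2\eta_2)$, and put $\Gamma=EP(f)\cap F(G)$.

**Definition 2.1** Let $T$ be a mapping with $F(T)\ne\emptyset$.

1. $T$ is *quasinonexpansive* if $\|Tx-q\|\le\|x-q\|$ for all $x$ and all $q\in F(T)$.
2. Such a $T$ is *strongly quasinonexpansive* if $x_j-Tx_j\to0$ whenever $\{x_j\}$ is bounded, $q\in F(T)$ and $\|x_j-q\|-\|Tx_j-q\|\to0$.
3. $I-T$ is *demiclosed at zero* if $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$ imply $x\in F(T)$.
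4. $T$ is *generalized hybrid* [12] if there are $\alpha,\beta\in\mathbb R$ such that, for all $x,y$ in its domain,
$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2. \tag{2.3}$$

The cases $(\alpha,\beta)=(1,0)$ and $(2,1)$ give the nonexpansive and the nonspreading mappings.

**Definition 2.2** A quasinonexpansive $T:H\to H$ is *mean demiclosed* if the following holds. Whenever strings $\xi^j_0,\dots,\xi^j_{L_j-1}$ $(j\ge1)$ lie in one bounded set and satisfy

$$L_j\to\infty,\qquad\max_{0\le i<L_j-1}\|\xi^j_{i+1}-T\xi^j_i\|\to0,\qquad\frac1{L_j}\sum_{i=0}^{L_j-1}\xi_i^j\rightharpoonup\xi, \tag{2.4}$$

we have $\xi\in F(T)$.

Constant strings show that this property implies demiclosedness of $I-T$ at zero.

**Lemma 2.3** [3,6]

1. *For $r>0$ and $w\in H$ there is a unique $u=T_r^fw\in C$ with $f(u,y)+\frac1r\langle y-u,u-w\rangle\ge0$ for all $y\in C$. The mapping $T^f_r$ is firmly nonexpansive, and $F(T_r^f)=EP(f)$.*
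2. *A quasinonexpansive mapping on a closed convex set has a closed convex fixed point set.*
3. *If $S$ is nonexpansive on a closed convex set, then $I-S$ is demiclosed at zero.*

**Lemma 2.4** *The mapping $G$ is nonexpansive, and the following hold.*

*(a) There is $\kappa>0$ such that, for $w\in H$, $r>0$, $q\in\Gamma$, $u=T_r^fw$ and $z=Gu$,*
$$\|z-q\|^2\le\|w-q\|^2-\kappa(\|w-u\|+\|u-z\|)^2.$$

*(b) Let $r_j\ge r>0$, $u_j=T^f_{r_j}w_j$ and $z_j=Gu_j$. If $\|w_j-u_j\|+\|u_j-z_j\|\to0$ and $z_j\rightharpoonup z$, then $z\in\Gamma$.*

*Proof* Let $\kappa_0=\min\{1,2\eta_1/\mu-1,2\eta_2/\nu-1\}$. Each of the four factors $R$ of $G$ satisfies
$$\|Rx-Ry\|^2\le\|x-y\|^2-\kappa_0\|(x-Rx)-(y-Ry)\|^2,$$
so $G$ is nonexpansive. Apply these inequalities successively, starting from $u$ and $q$. The four displacement differences add up to $u-z$, so
$$\|z-q\|^2\le\|u-q\|^2-\tfrac{\kappa_0}4\|u-z\|^2.$$
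Also $\|u-q\|^2\le\|w-q\|^2-\|w-u\|^2$. This gives (a) with $\kappa=\kappa_0/8$.

For (b), the definition of the resolvent gives $u_j=T_r^f\big(u_j+\frac r{r_j}(w_j-u_j)\big)$. Hence $\|u_j-T^f_ru_j\|\le\|w_j-u_j\|\to0$. Apply Lemma 2.3(3) to $T_r^f$ and to $G$. □

**Lemma 2.5** *Let $D$ be nonempty, closed and convex, and let $Y_j$ be nonempty finite subsets of a bounded set. Suppose that all weak cluster points of all sequences $\xi_j\in Y_j$ lie in $D$. If $\bar\xi_j\in\operatorname{conv}Y_j$ and $\bar\xi_j\rightharpoonup\xi$, then $\xi\in D$.*

*Proof* Put $e=\xi-P_D\xi$ and choose $\xi_j\in Y_j$ with $\langle e,\xi_j\rangle\ge\langle e,\bar\xi_j\rangle$. A weak cluster point $q\in D$ of $\{\xi_j\}$ satisfies $\langle e,q\rangle\ge\langle e,\xi\rangle$. By (2.2), $0\ge\langle e,q-P_D\xi\rangle\ge\|e\|^2$. □

**Proposition 2.6** *The following mappings are quasinonexpansive and mean demiclosed:*

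*(a) $T=SP_D$, where $D$ is closed and convex and $S:D\to D$ is generalized hybrid with $F(S)\neq\emptyset$;*

*(b) every strongly quasinonexpansive $T:H\to H$ with $I-T$ demiclosed at zero.*

*Proof* Consider strings as in (2.4).

(a) Taking $x\in F(S)$ in (2.3) shows that $S$ is quasinonexpansive. Hence so is $T$, and $F(T)=F(S)$.

Since $T\xi_i^j\in D$, both $\|P_D\xi^j_{i+1}-T\xi_i^j\|$ and $\|P_D\xi^j_{i+1}-\xi^j_{i+1}\|$ are at most $\|\xi^j_{i+1}-T\xi^j_i\|$. We may therefore assume that the strings, and hence $\xi$, lie in $D$.

Write (2.3) for $S$ with $x=\xi^j_i$ and $y=\xi$. Replace $S\xi_i^j$ by $\xi^j_{i+1}$, with an error tending to zero uniformly in $i$, and average over $i$. A shift of the index changes an average by $O(1/L_j)$. Thus
$$\frac1{L_j}\sum_i\big(\|\xi_i^j-S\xi\|^2-\|\xi^j_i-\xi\|^2\big)\le o(1).$$
The left side tends to $\|\xi-S\xi\|^2$, so $S\xi=\xi$.

(b) Fix $q\in F(T)$. By telescoping, the mean $\vartheta_j$ of the nonnegative numbers $\|\xi_i^j-q\|-\|T\xi_i^j-q\|$ tends to zero. Delete the indices at which this number exceeds $\sqrt{\vartheta_j}$. Their proportion is at most $\sqrt{\vartheta_j}$, so the means of the remaining points still converge weakly to $\xi$.

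Any selection $\xi_j$ of remaining points satisfies $\xi_j-T\xi_j\to0$. Demiclosedness and Lemma 2.5 give $\xi\in F(T)$. □

We next fix terminology for the parameters.

**Definition 2.7** Let $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

1. A sequence $\{e_n\}$ of numbers or vectors is *negligible* if $\|e_n\|\le o(\gamma_n)+\varsigma_n$, where $\varsigma_n\ge0$ and $\sum\varsigma_n<\infty$.
2. It is *small* if $\{\|e_n\|^2\}$ is negligible.
3. A *scale* is a small sequence $\varepsilon_n\ge0$ such that $\{\varepsilon_{n+1}-\varepsilon_n\}$ is negligible.
4. The weights are *slowly varying* if $\{\gamma_{n+1}-\gamma_n\}$ is negligible.

From now on the weights are slowly varying. This covers both (C2) and the case $\gamma_{n+1}/\gamma_n\to1$, and it makes $\{\gamma_n\}$ a scale.

For large $n$ we then have $\gamma_{n+1}\le2\gamma_n+\varsigma_n$ and $\gamma_n\le2\gamma_{n+1}+2\varsigma_n$, with $\sum\varsigma_n<\infty$. Hence negligible and small sequences remain so after a fixed shift of the index. Both classes are closed under sums and under multiplication by bounded sequences. Negligible sequences are small, small sequences tend to zero, and a product of two small sequences is negligible.

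Fix $c\in(0,1]$ and a nondecreasing sequence $M_n\ge1$ with $M_{n+1}/M_n\to1$. Put $\pi_{k,n}=\prod_{j=k+1}^n(1-c\gamma_j)$. For real sequences, write $\rho_n\preceq\rho_n'$ if

$$\limsup_{n\to\infty}\frac1{M_n^2}\sum_{k=1}^n\pi_{k,n}(\rho_k-\rho'_k)\le0,$$

and $\rho_n\approx\rho_n'$ if this holds in both directions. The relation $\preceq$ is transitive and is preserved by addition and by multiplication by positive constants. Since $\pi_{k,n}\to0$ for each fixed $k$, finitely many terms do not matter. In particular, $\rho_n\le\rho'_n$ for large $n$ implies $\rho_n\preceq\rho_n'$.

**Lemma 2.8**

*(i) If $\rho_n\preceq\eta\gamma_nM_n^2$ for every $\eta>0$, then $\rho_n\preceq0$.*

*(ii) If $\{\rho_n/M_n^2\}$ is negligible, then $\rho_n\approx0$.*

*(iii) If $\{\varepsilon_n\}$ is a scale and $b_n=O(M_n^2)$, then $\varepsilon_nb_{n+j}\approx\varepsilon_nb_n$ for every fixed integer $j$.*

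*(iv) If $b_n\ge0$, then $b_{n-1}\preceq2b_n$.*

*(v) If $s_n\ge0$ and $s_{n+1}-s_n\preceq-c\gamma_ns_n$, then $s_n/M_n^2\to0$.*

*Proof* For every real sequence $\{\zeta_n\}$,
$$\sum_{k=1}^n\pi_{k,n}\big(\zeta_{k+1}-(1-c\gamma_k)\zeta_k\big)=\zeta_{n+1}-\pi_{0,n}\zeta_1. \tag{2.5}$$
This proves (v). Taking $\zeta_n\equiv1$ gives $\sum_k\pi_{k,n}\gamma_k\le1/c$. Since $M_k\le M_n$ for $k\le n$, statements (i) and (ii) follow, with dominated convergence for the summable part in (ii).

For (iii) it suffices to take $j=1$. With $\zeta_n=\varepsilon_nb_n=o(M_n^2)$,
$$\varepsilon_n(b_{n+1}-b_n)=\big[\zeta_{n+1}-(1-c\gamma_n)\zeta_n\big]-c\gamma_n\zeta_n-(\varepsilon_{n+1}-\varepsilon_n)b_{n+1}.$$
Apply (2.5) to the bracket and (ii) to the other terms.

Finally, (iv) holds because $\pi_{k+1,n}\le2\pi_{k,n}$ for all large $k$ and all $n>k$. □

Let $h_n\in H$ satisfy $\|h_n\|\le M_n$. For a real cosine polynomial $\chi(t)=\sum_{j=0}^m\chi_j\cos jt$, put
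$$Q_n(\chi)=\sum_{j=0}^m\chi_j\langle h_n,h_{n-j}\rangle.$$

**Lemma 2.9** *If $\chi\le0$ on $[0,\pi]$ and $\{\varepsilon_n\}$ is a scale, then $\varepsilon_nQ_n(\chi)\preceq0$.*

*Proof* By the Fejér–Riesz theorem [20, §1.2], the nonnegative cosine polynomial $-\chi$ equals $|\sum_{l=0}^mq_le^{\mathrm ilt}|^2$ with real $q_l$. By Lemma 2.8(iii),
$$\varepsilon_nQ_n(\chi)=-\varepsilon_n\sum_{l,l'}q_lq_{l'}\langle h_n,h_{n-|l-l'|}\rangle\approx-\varepsilon_n\Big\|\sum_lq_lh_{n-l}\Big\|^2\le0.\qquad\square$$

## 3 The algorithm and the first convergence analysis

In this section and the next we keep the assumptions of Sect. 2 on $f,A,B,\mu,\nu$, and we assume the following.

- $T:H\to H$ is quasinonexpansive, and $\Omega:=EP(f)\cap F(G)\cap F(T)\ne\emptyset$.
- $\varphi:H\to H$ is a contraction with constant $\delta\in[0,1)$.
- The weights $\gamma_n$ are slowly varying, and $\inf r_n>0$.

Let $p$ be the unique fixed point of the contraction $P_\Omega\varphi$, and put $g=\varphi(p)-p$. By (2.2),
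$$\langle g,q-p\rangle\le0,\quad\forall q\in\Omega. \tag{3.1}$$

An *approximating sequence* for $T$ is a sequence of quasinonexpansive mappings $T_n:H\to H$ with $F(T_n)=F(T)$ that converges to $T$ uniformly on bounded sets. We allow such a sequence in the algorithm. The choice $T_n=T$ gives (1.4).

For the iterates $x_n$, write
$$m_n=\sum_{i=0}^{n-1}\alpha_{i,n}(x_{n-i}-x_{n-i-1}),\qquad M_n=1+\max_{0\le j\le n}\|x_j-p\|.$$

**Definition 3.1** The parameters have the *profile* $(a_0,\dots,a_{k-1};b)\in\mathbb R^{k+1}$ *at the scale* $\{\varepsilon_n\}$ if
$$\beta_n-b\varepsilon_n\qquad\text{and}\qquad\frac1{M_n}\Big(m_n-\varepsilon_n\sum_{i=0}^{k-1}a_i(x_{n-i}-x_{n-i-1})\Big)$$
are negligible. The *symbol* of the profile is
$$\psi(t)=\sum_{i=0}^{k-1}a_i\big(\cos it-\cos(i+1)t\big)+b(\cos t-\cos2t). \tag{3.2}$$

Note that $\psi(0)=0$. The definition is unchanged if $p$ is replaced in $M_n$ by any other point. It can be ensured before the run: with $a_i=0$ for $i\ge k$, it suffices that $|\beta_n-b\varepsilon_n|+\sum_i|\alpha_{i,n}-a_i\varepsilon_n|$ be negligible.

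**Condition 1** One of the following holds.

- (P1) $\{m_n/M_n\}$ is negligible, $\beta_n\ge0$, and $\limsup\beta_n/\gamma_n<\frac89(1-\delta)$.
- (P2) The parameters have a profile at the scale $\{\gamma_n\}$, and $\max\psi<1-\delta$.

Conditions (C1) and (C3) imply both (P1) and (P2), the latter with the zero profile.

**Algorithm 3.1**

**Initialization.** Choose $\lambda>0$ and $x_0,x_1,d_1\in H$. Put $x_j=x_0$ for $j<0$, and set $n=1$.

**Step 1.** Compute $w_n=x_n+m_n$.

**Step 2.** Compute $u_n=T^f_{r_n}w_n$.

**Step 3.** Compute $z_n=P_C(I-\mu A)P_C(I-\nu B)u_n$.

**Step 4.** Compute $y_n=T_nz_n$, $\;d_{n+1}=\frac1\lambda(y_n-z_n)+\beta_nd_n$ and $v_n=z_n+\lambda d_{n+1}$.

**Step 5.** Compute $x_{n+1}=\gamma_n\varphi(x_n)+(1-\gamma_n)v_n$. Increase $n$ by one and go to Step 1.

Replacing $d_n$ by $\lambda d_n$, we assume $\lambda=1$. We use the notation
$$h_n=x_n-p,\qquad s_n=\|h_n\|^2,\qquad\Delta_n=\|w_n-u_n\|+\|u_n-z_n\|,$$
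$$\tau_n=\gamma_n+|\beta_n|+\frac{\|m_n\|}{M_n},\qquad J_n=\langle m_n,h_n\rangle+\beta_n\langle h_n-h_{n-1},h_{n+1}\rangle.$$
The sequence $\{\tau_n\}$ is small under (P1), and also whenever the parameters have a profile at some scale.

**Lemma 3.2** *Suppose that $\{\tau_n\}$ is small.*

*(a) We have $\|d_n\|=O(M_n)$ and*
$$\|x_{n+1}-y_n\|=O(\tau_nM_n),\qquad\|h_{n+1}\|\le\|h_n\|+O(\tau_nM_n), \tag{3.3}$$
$$\|d_n-(x_n-x_{n-1})\|\le\Delta_{n-1}+O(\tau_{n-1}M_n). \tag{3.4}$$
*In particular, $M_{n+1}/M_n\to1$.*

*(b) For every choice of $c\in(0,1]$ in the definition of $\preceq$,*
$$s_{n+1}-s_n\preceq-2(1-\delta)\gamma_ns_n+2J_n+2\gamma_n\langle g,h_n\rangle-\tfrac\kappa2\Delta_n^2. \tag{3.5}$$

*(c) Let $\theta\in[0,1-\delta)$ and $c=1-\delta-\theta$. If $J_n\preceq\theta\gamma_ns_n$, then all sequences of points generated by the algorithm are bounded.*

*Proof* (a) By Lemma 2.4(a),
$$\|y_n-p\|\le\|z_n-p\|\le\|w_n-p\|\le\|h_n\|+\tau_nM_n.$$
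Thus $\|d_{n+1}\|\le3M_n+\frac12\|d_n\|$ for large $n$. Since $M_n$ is nondecreasing, induction gives $\|d_n\|=O(M_n)$. Also $\|\varphi(x_n)-p\|=O(M_n)$. Now (3.3) follows from
$$x_{n+1}-y_n=\gamma_n(\varphi(x_n)-y_n)+(1-\gamma_n)\beta_nd_n. \tag{3.6}$$

For $n\ge2$ we have $d_n=v_{n-1}-z_{n-1}$. Moreover,
$$\|v_{n-1}-x_n\|=O(\gamma_{n-1}M_n),\qquad\|z_{n-1}-x_{n-1}\|\le\Delta_{n-1}+\tau_{n-1}M_n.$$
This proves (3.4).

(b) By (2.1) and Lemma 2.4(a),
$$s_{n+1}\le s_n+2\langle m_n,h_n\rangle+\tau_n^2M_n^2-\kappa\Delta_n^2+2\langle x_{n+1}-y_n,h_{n+1}\rangle. \tag{3.7}$$
By (3.3) and (3.6),
$$x_{n+1}-y_n=\gamma_n(\varphi(x_n)-x_{n+1})+\beta_nd_n+O(\tau_n^2M_n).$$
The contraction property gives
$$2\langle\varphi(x_n)-x_{n+1},h_{n+1}\rangle\le\delta s_n+(\delta-2)s_{n+1}+2\langle g,h_{n+1}\rangle.$$
From (3.4) and Young's inequality,
$$2\beta_n\langle d_n,h_{n+1}\rangle\le2\beta_n\langle h_n-h_{n-1},h_{n+1}\rangle+\tfrac\kappa4\Delta_{n-1}^2+O\big((\tau_n^2+\tau_{n-1}^2)M_n^2\big).$$

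Substitute these estimates into (3.7) and apply Lemma 2.8. The error terms are $\approx0$ by (ii). By (iii), $\gamma_ns_{n+1}\approx\gamma_ns_n$ and $\gamma_n\langle g,h_{n+1}\rangle\approx\gamma_n\langle g,h_n\rangle$. By (iv), $\frac\kappa4\Delta_{n-1}^2\preceq\frac\kappa2\Delta_n^2$. This gives (3.5).

(c) Suppose that $M_n\to\infty$. Then $\gamma_n\langle g,h_n\rangle=o(\gamma_n)M_n^2$, so (3.5) gives $s_{n+1}-s_n\preceq-c\gamma_ns_n$. By Lemma 2.8(v), $\|h_n\|/M_n\to0$. But $\|h_n\|=M_n-1$ for infinitely many $n$, a contradiction. Hence $\{M_n\}$ is bounded, and the estimates in (a) bound the other sequences. □

**Lemma 3.3** *Under Condition 1 there is $\theta\in[0,1-\delta)$ such that $J_n\preceq\theta\gamma_ns_n$ for every $c\in(0,1]$. Consequently, the iterates are bounded.*

*Proof* For any profile at any scale $\{\varepsilon_n\}$, Lemma 2.8(ii) and (iii) give
$$J_n\approx\varepsilon_nQ_n(\psi). \tag{3.8}$$
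Under (P2), take $\theta=\max\psi$ and apply Lemma 2.9 to $\psi-\theta$.

Under (P1), choose $b>0$ with $\theta:=9b/8<1-\delta$ and $\beta_n\le b\gamma_n$ for large $n$. Put
$$W_n=\tfrac12s_{n+1}+\tfrac18s_n+\tfrac12s_{n-1}+\tfrac12\langle h_{n+1},h_n\rangle-\tfrac12\langle h_n,h_{n-1}\rangle.$$
Expanding the squares verifies the two identities
$$\begin{aligned}W_n&=\langle h_n-h_{n-1},h_{n+1}\rangle+\tfrac12\|h_{n+1}-\tfrac12h_n+h_{n-1}\|^2,\\ W_n&=\tfrac12\|h_{n+1}+\tfrac12h_n\|^2+\tfrac12\langle h_{n-1}-h_n,h_{n-1}\rangle.\end{aligned}$$
The second identity and (3.3) give $W_n\ge-o(1)M_n^2$. The first then gives, for large $n$,
$$\beta_n\langle h_n-h_{n-1},h_{n+1}\rangle\le\beta_nW_n\le b\gamma_nW_n+o(\gamma_n)M_n^2.$$
By Lemma 2.8, $\gamma_nW_n\approx\frac98\gamma_ns_n$ and $\langle m_n,h_n\rangle\approx0$. Thus $J_n\preceq\theta\gamma_ns_n$.

Boundedness follows from Lemma 3.2(c). □

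**Theorem 3.4** *Let the standing assumptions and Condition 1 hold, and let $T$ be mean demiclosed. Then, for every approximating sequence and all starting points, the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $p=P_\Omega\varphi(p)$.*

*Proof* Take $\theta$ from Lemma 3.3 and put $c=1-\delta-\theta$. The iterates are bounded. Since $\gamma_n\to0$, (3.5) gives, for every $K>0$,
$$s_{n+1}-s_n+c\gamma_ns_n\preceq2\gamma_n\big(\langle g,h_n\rangle-K\Delta_n^2\big). \tag{3.9}$$
By (3.3) and the uniform convergence of $T_n$ on bounded sets,
$$w_n-x_n\to0,\qquad x_{n+1}-Tz_n\to0. \tag{3.10}$$

Fix $\eta>0$. We claim that there is an integer $L\ge1$ such that, for all large $n$,
$$\frac1L\sum_{i=0}^{L-1}\big(\langle g,h_{n+i}\rangle-L^2\Delta_{n+i}^2\big)\le\eta. \tag{3.11}$$

Otherwise, for each $L$ there is $n_L\ge L$ at which (3.11) fails. Since $\{h_n\}$ is bounded,
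$$\max_{0\le i<L}\Delta^2_{n_L+i}=O(1/L).$$
Together with (3.10), this gives
$$\max_{0\le i<L}\|z_{n_L+i}-x_{n_L+i}\|\to0,\qquad\max_{0\le i<L-1}\|z_{n_L+i+1}-Tz_{n_L+i}\|\to0.$$

Along a subsequence, the means $\frac1L\sum_{i<L}z_{n_L+i}$ converge weakly to some $\bar x$. Mean demiclosedness gives $\bar x\in F(T)$, and Lemmas 2.4(b) and 2.5 give $\bar x\in\Gamma$. Thus $\bar x\in\Omega$. However, the failure of (3.11) gives $\langle g,\bar x-p\rangle\ge\eta$, contrary to (3.1). The claim follows.

Use (3.9) with $K=L^2$. By Lemma 2.8(iii), the expression in parentheses may be replaced by its mean over $L$ consecutive indices. Then (3.11) yields
$$s_{n+1}-s_n+c\gamma_ns_n\preceq2\eta\gamma_n.$$
Since $\eta$ is arbitrary and $\{M_n\}$ is bounded, Lemma 2.8(i) and (v) give $s_n\to0$. □

**Corollary 3.5** *Let $D\subset H$ be closed and convex, and let $S:D\to D$ be generalized hybrid, for example nonspreading, with $F(S)\neq\emptyset$. For $u,x_1\in D$ and slowly varying weights, the sequence $x_{n+1}=\gamma_nu+(1-\gamma_n)Sx_n$ converges strongly to $P_{F(S)}u$.*

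*Proof* Take $T_n=T=SP_D$, $C=H$, $f=0$, $A=B=0$, $\varphi\equiv u$ and $\alpha_{i,n}=\beta_n=0$. Apply Proposition 2.6(a) and Theorem 3.4. □

We now show that, under continuity assumptions, the hypothesis on $T$ in Theorem 3.4 cannot be weakened. These assumptions hold for every continuous $T$ when $\dim H<\infty$.

**Theorem 3.6** *Let $H$ be separable. Let $T:H\to H$ be quasinonexpansive, weakly sequentially continuous, and uniformly continuous on bounded sets. The following are equivalent.*

*(i) For every $x\in H$, the means $\frac1n\sum_{i=0}^{n-1}T^ix$ converge weakly to a fixed point of $T$.*

*(ii) $T$ is mean demiclosed.*

*(iii) Algorithm 3.1 converges strongly to $p$ for every approximating sequence and all other data that satisfy the standing assumptions and Condition 1.*

*(iv) For every approximating sequence, all $u,x_1\in H$ and every integer $n_0\ge1$, the iteration $x_{n+1}=\gamma_nu+(1-\gamma_n)T_nx_n$ with $\gamma_n=1/(n+n_0)$ converges strongly to $P_{F(T)}u$.*

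*Proof* Write $F=F(T)$. Theorem 3.4 gives (ii)⇒(iii), and (iv) is a special case of (iii).

To prove (ii)⇒(i), note that each orbit is bounded and that, by (ii), all weak cluster points of its means lie in $F$. Let $q,q'$ be two of them. Both $\|T^nx-q\|$ and $\|T^nx-q'\|$ converge, so $\langle T^nx,q-q'\rangle$ converges. Its limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$. Hence $q=q'$.

Suppose now that (ii) fails. We show that (i) and (iv) fail.

*Step 1. There is an orbit $\xi_n=T^n\xi_0$ such that $\|\xi_n-q\|$ is independent of $n$ for every $q\in F$, and whose means converge weakly to a point $\bar\xi\notin F$.*

Take strings as in (2.4) with $\xi\notin F$. Let $X$ be a closed ball that contains them and is centered at a point of $F$. The weak topology makes $X$ a compact metric space, with a metric dominated by the norm distance, and $T:X\to X$ is continuous for it.

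The uniform probability measures on the strings have a weak* cluster point $\mathfrak m$. For continuous $\Phi:X\to\mathbb R$, uniform continuity and (2.4) show that the means of $\Phi\circ T-\Phi$ over the strings tend to zero. Thus $\mathfrak m$ is $T$-invariant. Also $\int\langle v,x\rangle\,d\mathfrak m(x)=\langle v,\xi\rangle$ for all $v\in H$.

For $q\in F$, the Borel function $\|x-q\|-\|Tx-q\|$ is nonnegative and has integral zero. Using invariance and a countable dense subset of $F$, we find that almost every $x$ satisfies $\|T^nx-q\|=\|x-q\|$ for all $n$ and all $q\in F$.

Birkhoff's theorem [21] states that the orbit means of an integrable function converge almost everywhere to a function with the same integral. Apply it to $\langle v,\cdot\rangle$ for $v$ in a countable dense set containing $e=\xi-P_F\xi$. For almost every $x$, the orbit means then converge weakly to a point $\bar\xi(x)$, and
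$$\int\langle e,\bar\xi(x)\rangle\,d\mathfrak m(x)=\langle e,\xi\rangle>\sup_{q\in F}\langle e,q\rangle.$$
So $\bar\xi(x)\notin F$ on a set of positive measure. This completes Step 1 and shows that (i) fails.

*Step 2. Construction of an approximating sequence for which (iv) fails.*

Translate so that $P_F\bar\xi=0$. Then $\langle\bar\xi,q\rangle\le0$ for $q\in F$, and $R:=\|\xi_n\|\ge\|\bar\xi\|>0$.

Let $V$ be the closed linear span of $F$. By Step 1, $\langle\xi_n,q\rangle$ is independent of $n$ for $q\in F$. Hence $\xi_n=a+\xi_n^\perp$, where $a=P_V\bar\xi$, $\xi_n^\perp\perp V$, and $\|\xi_n^\perp\|=R_0$ is constant. We have $R_0>0$, since otherwise the orbit would be constant and $\bar\xi\in F$.

Choose $\varrho>R^2/\|\bar\xi\|^2\ge1$ and put $u=\varrho\bar\xi$, so that $P_Fu=0$. Let
$$\sigma_n=\frac1n\sum_{i=1}^n\langle u,\xi_i-\bar\xi\rangle.$$
Then $\sigma_n\to0$ and $n(\sigma_{n+1}-\sigma_n)=\langle u,\xi_{n+1}-\bar\xi\rangle-\sigma_{n+1}$. For large $n$ define
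$$x_n=a+\Big(1+\frac{2\sigma_n}{R_0^2}\Big)^{1/2}\xi_n^\perp,\qquad y_n=x_{n+1}+\frac{x_{n+1}-u}n.$$
We have $x_n-\xi_n\to0$ and $\|x_n\|^2=R^2+2\sigma_n$. Therefore
$$\begin{aligned}\|y_n\|^2-\|x_n\|^2&=2(\sigma_{n+1}-\sigma_n)+\frac2n\big(R^2-\langle u,\xi_{n+1}\rangle+o(1)\big)\\&=\frac2n\big(R^2-\varrho\|\bar\xi\|^2+o(1)\big),\end{aligned}$$
which is negative for all $n\ge n_0$, say. For $q\in F$,
$$\langle y_n-x_n,q\rangle=\frac{1-\varrho}n\langle\bar\xi,q\rangle\ge0.$$
Hence $\|y_n-q\|<\|x_n-q\|$ for all $q\in F$ and $n\ge n_0$.

Define $T_nx_n=y_n$, and $T_nx=Tx$ for $x\ne x_n$. Since $x_n\notin V$ and $y_n\neq x_n$, the mapping $T_n$ is quasinonexpansive with $F(T_n)=F$. Also $y_n-\xi_{n+1}\to0$, and $Tx_n-\xi_{n+1}\to0$ by uniform continuity. So $T_n\to T$ uniformly.

Finally,
$$x_{n+1}=\frac1{n+1}u+\frac n{n+1}T_nx_n,\qquad\|x_n-P_Fu\|\to R>0.$$
After renumbering from $n_0$, this shows that (iv) fails. □

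The bounds in Condition 1 are also exact, and equality is not allowed.

**Proposition 3.7** *Let $\delta\in[0,1)$, and let a profile satisfy $\max\psi\ge1-\delta$. Take $\gamma_n=1/(n+n_0)$ with $n_0$ large, $\alpha_{i,n}=a_i\gamma_n$ and $\beta_n=b\gamma_n$. Then (1.4) fails to converge to $p$ for some plane rotation $T$, some contraction with constant $\delta$, and some starting point. In particular, this happens for $\alpha_{i,n}=0$ and $\beta_n=\frac89(1-\delta)\gamma_n$.*

*Proof* Choose $t_0\in(0,\pi]$ with $\psi(t_0)\ge1-\delta$, and put $\omega=e^{\mathrm it_0}$. Take $C=H=\mathbb C$, $f=0$, $A=B=0$, $Tx=\omega x$ and $\varphi(x)=\delta\omega x$. Then $p=0$. Start with $x_0=x_1=1$ and $d_1=\omega-1$.

Suppose that $|x_{j-1}|\le2|x_j|$ for $j\le n$ and that $|d_n|\le6|x_n|$, as is true for $n=1$. With constants depending only on the profile,
$$x_{n+1}=\omega x_n+O(\gamma_n|x_n|),\qquad d_{n+1}=(\omega-1)x_n+O(\gamma_n|x_n|).$$
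If $n_0$ is large, then $|x_{n+1}|\ge|x_n|/2$ and $|d_{n+1}|\le3|x_n|$. By induction these estimates hold for all $n$, and $x_n\ne0$.

For fixed $j$ and large $n$ it follows that $x_{n-j}=\omega^{-j}x_n(1+O(\gamma_n))$ and $d_n=(1-\omega^{-1}+O(\gamma_n))x_n$. Hence
$$\frac{x_{n+1}}{\omega x_n}=1+\gamma_n\Big[\delta-1+\sum_{i<k}a_i(\omega^{-i}-\omega^{-i-1})+b(\omega^{-1}-\omega^{-2})\Big]+O(\gamma_n^2).$$
The real part of the bracket is $\psi(t_0)-(1-\delta)\ge0$. Thus $|x_{n+1}|\ge(1-O(\gamma_n^2))|x_n|$, and $\inf|x_n|>0$.

For the last assertion, note that $\cos t-\cos2t=9/8$ when $\cos t=1/4$. □

## 4 The second convergence analysis

We now treat all quasinonexpansive mappings with $I-T$ demiclosed at zero. The algorithm and the standing assumptions are those of Sect. 3.

**Condition 2** The parameters have a profile at a scale $\{\varepsilon_n\}$, and
$$\varepsilon_n/\gamma_n\to\infty,\qquad\psi(t)<0\quad\text{for all }t\in(0,\pi].$$

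**Theorem 4.1** *Let the standing assumptions and Condition 2 hold, and let $I-T$ be demiclosed at zero. Then, for every approximating sequence and all starting points, the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $p=P_\Omega\varphi(p)$.*

*Proof* Put $\theta=c=(1-\delta)/2$ and fix $K>0$. There is $\ell>0$ such that
$$\ell\psi(t)+2K(1-\cos t)-\theta\le0,\quad\forall t\in[0,\pi].$$
Indeed, $2K(1-\cos t)\le\theta$ near zero, and $\psi$ is bounded above by a negative constant on the rest of the interval.

Apply Lemma 2.9 to this polynomial with the scale $\{\gamma_n\}$. Apply it also to $\psi$ with $\{\varepsilon_n-\ell\gamma_n\}$, which is a scale apart from finitely many terms. By Lemma 2.8(iii),
$$\gamma_nQ_n(2-2\cos t)\approx\gamma_n\|x_{n+1}-x_n\|^2.$$
Adding the two inequalities and using (3.8), we obtain
$$J_n\preceq\theta\gamma_ns_n-K\gamma_n\|x_{n+1}-x_n\|^2.$$

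By Lemma 3.2(c) the iterates are bounded, so (3.10) holds. Put $E_n=\Delta_n^2+\|x_{n+1}-x_n\|^2$. Then (3.5) gives, for every $K>0$,
$$s_{n+1}-s_n+c\gamma_ns_n\preceq2\gamma_n\big(\langle g,h_n\rangle-KE_n\big). \tag{4.1}$$

Fix $\eta>0$. We claim that for some $K$ we have $\langle g,h_n\rangle-KE_n\le\eta$ for all large $n$. Otherwise there are $n_j\to\infty$ with
$$\langle g,h_{n_j}\rangle>\eta+jE_{n_j}.$$
Then $E_{n_j}\to0$, and (3.10) gives $z_{n_j}-x_{n_j}\to0$ and $z_{n_j}-Tz_{n_j}\to0$. By demiclosedness and Lemma 2.4(b), a weak cluster point $\bar x$ of $\{x_{n_j}\}$ lies in $\Omega$. It satisfies $\langle g,\bar x-p\rangle\ge\eta$, contrary to (3.1).

Thus the left side of (4.1) is $\preceq2\eta\gamma_n$ for every $\eta>0$. Lemma 2.8(i) and (v) give $s_n\to0$. □

**Theorem 4.2** *Fix slowly varying weights, a scale $\{\varepsilon_n\}$ and a profile. Suppose that $\varepsilon_n=O(\gamma_n)$, or that $\psi(t_0)\ge0$ for some $t_0\in(0,\pi]$. Take $C=H=\mathbb R^3$, $f=0$ and $A=B=0$. There are a constant mapping $\varphi$ and a quasinonexpansive $T$, with $F(T)=\{0\}$ and $I-T$ demiclosed at zero, such that no run of (1.4) with this profile at this scale converges to $0$.*

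*Consequently, if $\varepsilon_n/\gamma_n$ has a limit in $[0,\infty]$, then Condition 2 is necessary and sufficient for convergence on all problems with $T$ quasinonexpansive and $I-T$ demiclosed at zero.*

*Proof* In both cases there are $t_0\in(0,\pi]$ and $K_0\ge0$ such that
$$\varepsilon_n\psi(t_0)\ge-K_0\gamma_n\quad\text{for all }n. \tag{4.2}$$

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $U(\xi,\zeta)=(e^{\mathrm it_0}\xi,\zeta)$, and let $\mathcal K=\{(\xi,\zeta):\zeta=|\xi|\}$, a cone invariant under $U$. For $x=(\xi,\zeta)$ define
$$N(x)=\frac{(\operatorname{sgn}\xi,1)}{\sqrt2},\qquad Tx=\|x\|\,UN(x),$$
where $\operatorname{sgn}\xi=\xi/|\xi|$ for $\xi\ne0$ and $\operatorname{sgn}0=1$. Then $Tx\in\mathcal K$ and $\|Tx\|=\|x\|$.

Among the points of $\mathcal K$ with norm $\|x\|$, the point $\|x\|N(x)$ is a nearest one to $x$. Given $y\in\mathcal K$, a ray of $\mathcal K$ through $y$ contains a point of norm $\|x\|$ within distance $2\|x-y\|$ of $x$. Therefore
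$$\|Tx-Uy\|=\big\|\|x\|N(x)-y\big\|\le3\|x-y\|,\quad\forall x\in H,\ y\in\mathcal K. \tag{4.3}$$
Taking $y=Tx$ gives
$$3\|x-Tx\|\ge|1-e^{\mathrm it_0}|\,\|x\|/\sqrt2.$$
Thus $F(T)=\{0\}$, $T$ is quasinonexpansive, and $I-T$ is demiclosed at zero.

Let $\varphi\equiv u:=(0,\sqrt2)$, and suppose that $x_n\to0$. Then $\{M_n\}$ is bounded, $z_n=w_n$ and $\Delta_n=0$. Write $y_n=Tw_n=\rho_nN_n$, where $\rho_n=\|w_n\|\to0$ and $N_n=UN(w_n)$. We have
$$\langle u,N_n\rangle=1,\qquad\langle U^{-j}y_n,N_n\rangle=\tfrac12\rho_n(1+\cos jt_0). \tag{4.4}$$

By Lemma 3.2(a), the sequences $x_{n+1}-y_n$, $\;w_n-y_{n-1}$ and $d_n-(x_n-x_{n-1})$ are small. By (4.3), so is $y_n-Uy_{n-1}$. Hence $x_{n+1-j}-U^{-j}y_n$ is small for every fixed $j\ge0$.

Products of two small sequences are negligible. So (3.6) and Definition 3.1 give, up to a negligible vector,
$$w_{n+1}=y_n+\gamma_n(u-y_n)+\varepsilon_n\Big[\sum_{i<k}a_i(U^{-i}-U^{-i-1})+b(U^{-1}-U^{-2})\Big]y_n.$$
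Take the inner product with the unit vector $N_n$ and use (4.4). This yields
$$\rho_{n+1}\ge\rho_n+\gamma_n(1-\rho_n)+\tfrac12\varepsilon_n\psi(t_0)\rho_n-o(\gamma_n)-\varsigma_n,\qquad\sum\varsigma_n<\infty.$$
By (4.2) and $\rho_n\to0$, we get $\rho_{n+1}\ge\rho_n+\gamma_n/2-\varsigma_n$ for large $n$. Then $\rho_n\to\infty$, a contradiction.

The last assertion follows by combining this with Theorem 4.1. □

**Remark 4.3** Conditions (C1)–(C3) give the zero profile at the scale $\{\gamma_n\}$. Condition (C5) then holds automatically by Lemma 3.3, which does not use mean demiclosedness. So for the mapping just constructed, the conclusion of [14, Theorem 3.2] fails for every admissible choice of parameters and every starting point.

The gap in [14] lies in its inequality (3.14). That inequality contains the additive constant $\lambda M_0$, which is neither summable nor $o(\gamma_n)$, so the lemma invoked there does not apply.

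## 5 Examples

The mapping in Theorem 4.2 is discontinuous on an axis. The first example shows that Lipschitz continuity does not repair [14, Theorem 3.2].

**Example 5.1** Let $C=H=\mathbb R^2$, $f=0$, $A=B=0$, and
$$T(s,t)=(\chi(t,s),\chi(s,t)),\qquad\chi(s,t)=\min\big\{|s|,\,2\max\{|s|-|t|,0\}\big\}.$$
The mapping $T$ is Lipschitz, $\|Tx\|\le\|x\|$, and $F(T)=\{0\}$. It is therefore quasinonexpansive, and $I-T$ is demiclosed at zero. It exchanges $(1,0)$ and $(0,1)$, whose mean is not fixed, so it is not mean demiclosed.

Take $\varphi\equiv(1,1)$, $\lambda=r_n=1$, $\alpha_{i,n}=0$, $\gamma_n=1/(n+10)$ and $\beta_n=\gamma_n^3$. Start with $x_0=x_1=(1,0)$ and $d_1=Tx_0-x_0$. We claim that, for every $n$,

- one coordinate of $x_n$ lies in $[0.9,1.1]$ and the other in $[-0.2,0.2]$;
- $\|d_n\|_\infty\le2$.

Suppose that this holds at $n$. By symmetry, let $x_n=(s,t)$ with $s\in[0.9,1.1]$. Then $Tx_n=(0,s)$, $\;\|\beta_nd_n\|_\infty\le\gamma_n/50$, and $\|d_{n+1}\|_\infty\le1.3+\gamma_n/50\le2$. Writing $x_{n+1}=(t',s')$, we obtain
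$$|t'|\le\gamma_n+\frac{\gamma_n}{50}\le0.2,\qquad|s'-1|\le\frac{1-\gamma_n}{10}+\frac{\gamma_n}{50}\le0.1.$$
The claim follows. Thus (C1)–(C5) hold, but $\|x_n\|\ge0.9$ for all $n$.

**Example 5.2** Consider two inertial steps, with $\alpha_{0,n}=a_0\varepsilon_n$, $\alpha_{1,n}=a_1\varepsilon_n$ and $\beta_n=b\varepsilon_n$. The symbol is
$$\psi(t)=(1-\cos t)\big(a_0+(a_1+b)(1+2\cos t)\big).$$

For $\varepsilon_n=\gamma_n$ and $a_1=b=0$, condition (P2) reads $a_0<\frac12(1-\delta)$. For $\varepsilon_n=\gamma_n$ and $a_0=a_1=0$, it reads
$$-\tfrac12(1-\delta)<b<\tfrac89(1-\delta).$$

For a scale with $\varepsilon_n/\gamma_n\to\infty$, Condition 2 reads
$$a_0<a_1+b\le-a_0/3.$$
For instance, take
$$\gamma_n=\frac1{n+1},\qquad\alpha_{0,n}=-(n+1)^{-2/3},\qquad\beta_n=\tfrac13(n+1)^{-2/3},$$
with all other inertial parameters zero. Under the standing assumptions, (1.4) then converges strongly for every quasinonexpansive $T$ with $I-T$ demiclosed at zero. This includes the mappings of Theorem 4.2 and Example 5.1.

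**Remark 5.3** For any profile, the mean of $\psi$ over $[0,\pi]$ equals $a_0$. Condition 2 therefore forces the leading inertial coefficient to be negative, however many steps are used.

## 6 Conclusions

We have given two strong convergence theorems for the unrelaxed algorithm of Li, He and Wang. For parameters of order at most $\gamma_n$, convergence holds for mean demiclosed mappings under sharp bounds. For parameters at a larger vanishing scale, negativity of the symbol (3.2) gives convergence for all quasinonexpansive mappings with $I-T$ demiclosed at zero.

The converses have restrictions. Theorem 3.6 uses continuity assumptions and concerns convergence under all approximating sequences, so it does not characterize convergence for $T_n=T$ alone. The equivalence in Theorem 4.2 concerns finite profiles at scales with negligible square, for which $\varepsilon_n/\gamma_n$ has a limit.
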